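# Root-n Tests for High-Dimensional Regression Heteroskedasticity without an Accurate Mean Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance difference test of Chi (2022) uses knockoffs to decide whether a feature affects the conditional variance of a response. Its size guarantee requires the whole mean function to be estimated with mean squared error $o(n^{-1/2})$. We give a corrected test that can be valid even when the mean has no consistent estimate. The test uses $N$ linear spaces of dimension at most $k$. With $H=\log(eN)$, its normal P-value is asymptotically exact if $H(k+H)=o(n)$ and $nB_uB_v\to0$. Here $B_v$ and $B_u$ are the squared errors with which the best spaces approximate the tested feature's effect on the mean and the rest of the mean. No density, eigenvalue or leverage condition is placed on the features. The statistic detects variance differences of order $n^{-1/2}+\sqrt{H(k+H)}/n+\sqrt{B_uB_v}$, and we show that none of these three terms can be improved in general. For a $\beta$-Hölder mean that depends on $s\ge2$ unknown features out of $p$, root-$n$ testing has a sharp threshold at $\log p\asymp n^{\min\{1/2,\,1-s/(4\beta)\}}$.

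## 1 Introduction

Features that change the spread of a response matter for standard errors in econometrics (White, 1980), and they are objects of study in genetics (Yang et al., 2012). They are hard to identify because any part of the mean that a fit misses looks like extra variance. This paper determines how much must be known about a high-dimensional mean before such features can be tested at the parametric rate.

Consider the HIV-1 drug resistance data of Rhee et al. (2006), which contain hundreds of mutations and hundreds of samples per drug. It is optimistic to expect the joint effect of all mutations to be learned accurately. It is more plausible that the one mutation under test interacts with only a few others, although we do not know which. We show that knowledge of this second kind is enough.

Let $Y$ be the response and $X$ the $p$-dimensional feature vector. Following Chi (2022), assume
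$$Y=m(X)+\varepsilon\,\zeta(X_{S^*}),\tag{1}$$
where $\varepsilon$ is independent of $X$ with mean zero and variance one, and $S^*\subset\{1,\dots,p\}$. We test
$$H_0:\ j\notin S^*\tag{2}$$
for a given feature, and also the hypothesis of Breusch and Pagan (1979),
$$H_0:\ S^*=\emptyset.\tag{3}$$

Chi's variance difference (VD) test compares squared residuals from a fit $\hat m$ across a break in $X_j$ and across the same break in a knockoff of $X_j$. Suppose $\mathbb E[\hat m(X)-m(X)]^2\le B_1$. Theorem 1 of that paper bounds the size by the nominal level plus a remainder that vanishes only if $\sqrt nB_1\to0$. This requirement is restrictive. The random forest rate of Biau (2012) quoted there meets it only when the mean has one active feature. For $\beta$-Hölder means with $s$ active features, no estimator meets it uniformly unless $\beta>s/2$ (Stone, 1982).

We propose the corrected variance difference (CVD) test, which has three advantages. First, it separates the tested feature's effect on the mean from the rest of the mean, and either part may be arbitrary when the other is modeled well. Second, its bias is a product of approximation errors rather than an estimation error. Third, it allows a search over many models, each of dimension nearly $n$. With trivial models it is exactly the VD test.

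Theorem 1 is our main result. It replaces $\sqrt nB_1\to0$ by
$$H(k+H)=o(n)\qquad\text{and}\qquad nB_uB_v\to0,\tag{4}$$
where $k$ and $H$ are chosen by the user. Since $B_u+B_v\le B_1$ for every choice, Chi's requirement implies the second half of (4). Theorems 3 and 5 give matching upper and lower bounds on the detectable signal. Theorem 6 derives the threshold for sparse Hölder means, which reaches down to $\beta>s/4$.

Among related tests, Kotekal and Kundu (2025) obtain minimax rates for a one-dimensional fixed design. Feng and Song (2026) obtain root-$n$ power in fixed dimension when the smoothness of the mean exceeds the dimension. Aronow and Lopatto (2026) and Dobriban et al. (2026) estimate a constant variance under rough designs in fixed dimension, where the root-$n$ boundary is at smoothness equal to a quarter of the dimension. These papers do not involve a search for the active features.

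The closest results concern other bilinear functionals, such as the coefficient in a partially linear model. For one known space of dimension $k$, Donald and Newey (1994) and Robins et al. (2008) obtain the remainder $\sqrt k/n$ plus a product of approximation errors. Bradic et al. (2019) treat sparse linear models. Gu (2026), building on Gu et al. (2026), treats a general function class and obtains its squared stochastic error plus the same product. For a union of $N$ spaces, that squared error is in general at least of order $(k+H)/n$, so root-$n$ inference needs $k=o(\sqrt n)$. Our remainder $\sqrt{H(k+H)}/n$ is of smaller order whenever $k\gg H$. This is consistent with Gu's lower bound, which concerns sparse linear classes, where $k\lesssim H$. The same expression in $k$ and $H$ appears in Laurent and Massart (2000) for a quadratic functional in a Gaussian model with known noise level.

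Several ingredients are borrowed. Calibrating fitted values on the inference sample against moments from another sample is taken from Gu (2026). The quadratic correction is a second-order correction in the sense of Robins et al. (2008), and comparing models through their sums follows the idea of Goldenshluger and Lepski (2011). Lemma 4 combines a leave-one-out leverage argument (see Mourtada et al., 2022) with the martingale technique of Aden-Ali et al. (2023). The lower bounds hide variance in a random mean, as in Wang et al. (2008). Product lower bounds for other functionals are in Balakrishnan et al. (2023).

Section 2 defines the tests, Section 3 studies their sizes, and Section 4 studies their power and optimality. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $\zeta(X)$ for $\zeta(X_{S^*})$, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean norm. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. The function $\bar f=\max\{-1,\min\{f,1\}\}$ is $f$ clipped to $[-1,1]$. Unless stated otherwise, positive constants $C$ and $c$ depend only on the constant $M$ of Condition 2. The model may change with $n$.

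## 2 Hypothesis testing procedures

We use a training sample $\mathcal X_0$, an inference sample $\mathcal X_1$ and a calibration sample $\mathcal X_2$. The last two have size $n\ge2$, and variables from $\mathcal X_2$ carry a prime. The training sample produces a fit $\hat m$, which may be a random forest or simply zero.

### 2.1 Knockoff pairs

Fix a feature $j$, a break $a\in\mathbb R$ and a knockoff $\widetilde X_j$. We require
$$(X_j,\widetilde X_j,X_{-j})\overset d=(\widetilde X_j,X_j,X_{-j}),\qquad \varepsilon\text{ independent of }(X,\widetilde X_j).\tag{5}$$
This is slightly stronger than Definition 1 of Chi (2022). It holds for the conditional resampling rule proposed there and for the knockoffs of Candès et al. (2018).

Let $X^-$ and $X^+$ be $X$ with its $j$th coordinate replaced by the smaller and the larger of $X_j,\widetilde X_j$. Define
$$W=(X^-,X^+),\quad D=\mathbf 1_{X_j\le a}-\mathbf 1_{\widetilde X_j\le a},\quad J=|D|,\quad R=J\{Y-\hat m(X)\}.$$
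Then $J$ is a function of $W$, and so are
$$u=\tfrac J2\{(m-\hat m)(X^-)+(m-\hat m)(X^+)\},\qquad v=\tfrac J2\{(m-\hat m)(X^-)-(m-\hat m)(X^+)\},$$
$$\theta=\tfrac J2\{\zeta^2(X^-)-\zeta^2(X^+)\}.$$
Thus $v$ is the unfitted effect of feature $j$ on the mean, and $u$ is the unfitted baseline. The signal of the VD test is $\mu_j(a)=\mathbb E[D\zeta^2(X)]$.

**Lemma 1.** *Assume (5) and treat $\hat m$ as fixed. Given $W$ with $J=1$, $D$ is a fair sign. Moreover, $R=u+Dv+\eta$ with $\eta=J\zeta(X)\varepsilon$, and*
$$\mathbb E(R|W)=u,\qquad\mathbb E(DR|W)=v,\qquad\mathbb E(DR^2|W)=\theta+2uv.$$
*Also $\mathbb E\theta=\mu_j(a)$ and $\mathbb E(u^2+v^2)\le\mathbb E[m(X)-\hat m(X)]^2$.*

Under (2) we have $\theta=0$. The bias of the VD test therefore comes from the inner product of $u$ and $v$, which can be estimated much more accurately than either function.

### 2.2 Corrected variance difference test

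Choose linear spaces $L_1,\dots,L_N$ of functions of $W$, each of dimension at most $k$. Fix $H\ge\log(eN)$ and put
$$\tau=7(k+H)+\log n.$$
Let $\mathcal L$ be the family of sums $L_{\ell_1}+\dots+L_{\ell_6}$. When taking distances and projections, we identify a function $f$ with the vector $(f(W_1),\dots,f(W_n))$.

**Step 1: calibration.** Let $\mathcal F$ consist of all $f\in\bigcup_{L\in\mathcal L}L$ with $\sum_if(W_i)^2\le\tau$. Let $\mathcal C_u$ be the set of $h\in\mathbb R^n$ such that $|h_i|\le MJ_i$ for all $i$ and
$$\sup_{f\in\mathcal F}\Big|\sum_ih_i\bar f(W_i)-\sum_iR_i'\bar f(W_i')\Big|\le3C_0MK\tau.\tag{6}$$
Here $M$ and $K$ are the bounds in Conditions 2 and 3, and $C_0$ is the absolute constant of Lemma 3. The set $\mathcal C_u$ is compact and convex. Let $(\hat u,\hat\ell_u)$ minimize $\operatorname{dist}(h,L_\ell)$ over $h\in\mathcal C_u$ and $\ell\le N$, with ties broken by smallest index and then by smallest norm. If $\mathcal C_u$ is empty, take $(0,1)$. Define $\mathcal C_v$ and $(\hat v,\hat\ell_v)$ in the same way, with $D_i'R_i'$ in place of $R_i'$.

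**Step 2: correction.** Put $r_i=R_i-\hat u_i-D_i\hat v_i$ and $z_i=D_ir_i$. For $L\in\mathcal L$ with orthogonal projection matrix $P=P_L$, define
$$Q(L)=\sum_iP_{ii}r_iz_i+2\sum_{i\ne l}P_{il}r_iz_l,$$
$$\hat Q=\min_{\ell_1,\ell_2}\ \max_{\ell_3,\ell_4}\ Q\big(L_{\hat\ell_u}+L_{\hat\ell_v}+L_{\ell_1}+L_{\ell_2}+L_{\ell_3}+L_{\ell_4}\big).$$

**Step 3: test.** Let $\hat\sigma^2$ be the sample variance, with divisor $n$, of the numbers $D_ir_i^2$. The statistic is
$$T=T_j(a)=n^{-1/2}\Big(\sum_iD_ir_i^2-\hat Q\Big).$$
We reject (2) when $|T|>t\hat\sigma$, and report the P-value $2\Phi(-|T|/\hat\sigma)$.

Step 1 makes the projections of $u-\hat u$ and $v-\hat v$ small on every space in $\mathcal L$, even if these vectors are themselves large. As a result, all the forms $Q(L)$ have small noise. In Step 2, both the minimizing and the maximizing indices are free to supply the best models for $u$ and $v$. Hence $\hat Q$ lies between two corrections that contain those models, and the best models never have to be identified.

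If $k=0$, then $\hat u=\hat v=0$ and $\hat Q=0$, and we recover the VD test.

### 2.3 Breusch–Pagan test and break selection

Let $\mathcal A$ be a finite set of candidate pairs $(j,a)$. Each pair has its own spaces, with common values of $k$, $N$ and $H$. Compute $T_j(a)$ for every candidate on two further independent samples of size $n$, and select the pair with the largest $|T_j(a)|$. Then apply the CVD test to that pair using $\mathcal X_1$ and $\mathcal X_2$. We call this the CVDBP test for (3). If all candidates share the same $j$, it is a test of (2) with break selection.

## 3 Analysis of CVD and CVDBP tests under the nulls

### 3.1 Approximation of the mean function

Define
$$B_u=\mathbb E\Big\{\min_{\ell\le N}\inf_{f\in L_\ell}\mathbb E\big[(u-f)^2(W)\mid\mathcal X_0\big]\Big\},$$
and define $B_v$ likewise. Taking $f=0$ and using Lemma 1 gives
$$2\sqrt{B_uB_v}\le B_u+B_v\le B_1.\tag{7}$$
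The sample versions are $b_u=n^{-1/2}\min_\ell\operatorname{dist}(u,L_\ell)$ and the analogous $b_v$. They satisfy $\mathbb Eb_u^2\le B_u$ and $\mathbb Eb_v^2\le B_v$.

Linear spaces $\mathcal V_\ell$ of functions of $x$ give spaces of at most twice the dimension,
$$L_\ell=\big\{J[f(X^-)+g(X^+)]:\ f,g\in\mathcal V_\ell\big\}.\tag{8}$$
For these spaces, Lemma 1 applied to $\hat m+f$ shows that
$$B_u+B_v\le\mathbb E\Big\{\min_\ell\inf_{f\in\mathcal V_\ell}\mathbb E\big[(m-\hat m-f)^2(X)\mid\mathcal X_0\big]\Big\}.\tag{9}$$

**Example 1 (forests).** Let $\mathcal V_\ell$ be spanned by $\hat m$ and the leaf indicators of the $\ell$th tree. By (9), $B_u+B_v$ is at most the approximation error of the best partition. The sampling error of the leaf averages, which is part of $B_1$, does not enter.

**Example 2 (arbitrary baseline).** Let $m(x)=m_0(x_{-j})+g(x)$, where $m_0$ is any bounded measurable function and $g$ belongs to some $\mathcal V_\ell$. Include $\hat m$ in each $\mathcal V_\ell$. Since $m_0$ cancels from $v$, we have $B_v=0$. Condition (4) then holds in each of the following cases.

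- The function $g$ is quadratic and $p=o(n)$. One space, spanned by the monomials containing $x_j$, suffices.
- The function $g$ is quadratic, $x_j$ interacts with at most $d$ unknown features, and $d\log p=o(\sqrt n)$.
- The features are binary, $g$ is any function of $x_j$ and $d$ unknown features, and $d\log p=o(\min\{\sqrt n,\,n2^{-d}\})$.

### 3.2 P-values and test sizes

**Condition 1.** The knockoffs satisfy (5). The $2n$ observations in $\mathcal X_1$ and $\mathcal X_2$ are i.i.d. from (1) and independent of $\mathcal X_0$. The pair $(j,a)$, the fit $\hat m$ and the spaces may depend on $\mathcal X_0$. The numbers $k,N,H$ are nonrandom.

**Condition 2.** For some $M\ge1$, we have $|m-\hat m|\le M$, $M^{-1}\le\zeta\le M$, $\|\varepsilon\|_8\le M$ and $\mathbb P(J=1|\mathcal X_0)\ge M^{-1}$.

**Condition 3.** For some $K\ge1$, which may grow with $n$, we have $\mathbb E\exp(\varepsilon^2/K^2)\le2$.

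Condition 2 corresponds to the boundedness and nondegeneracy conditions of Chi (2022), with a bounded fit. Condition 3 is removed in Theorem 2. Write
$$\Delta_n=K^2\sqrt{H\tau/n}.$$

**Theorem 1.** *Assume Conditions 1–3 and that $j\notin S^*$ almost surely. For all $n\ge2$ and all $p$,*
$$\sup_{t>0}\big|\mathbb P(|T|>t\hat\sigma)-2\Phi(-t)\big|\le C\Big\{\Delta_n\log\big(e+\Delta_n^{-1}\big)+\sqrt{nB_uB_v}\Big\}.$$

For fixed $M$ and $K$, the right side vanishes under (4). The threshold $t=-\Phi^{-1}(\alpha/2)$ then gives asymptotic size $\alpha$.

The theorem also covers the tests of Section 2.3, because the two selection samples can be counted as part of $\mathcal X_0$. It does not restrict the number of candidates. For $k=0$ and $H=1$, it bounds the size error of the VD test itself by $C\{K^2n^{-1/2}(\log n)^{3/2}+\sqrt nB_1\}$. The bound of Chi (2022) contains the terms $n^{-1/4}\log n$ and $(\sqrt nB_1)^{1/2}$.

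**Theorem 2.** *Assume Conditions 1–2 with fixed $M$, and that $j\notin S^*$ almost surely. Let $\varepsilon$ have a fixed law with $\mathbb E|\varepsilon|^q<\infty$ for some $q\ge8$. Run the test with $2M$ in place of $M$ and with $K=3n^{1/q}$. If $\Delta_n\to0$ and $nB_uB_v\to0$, then $\mathbb P(|T|>t\hat\sigma)\to2\Phi(-t)$ uniformly in $t>0$.*

By (7), the case $k=0$, $H=1$, $q=8$ gives the conclusion of Chi's Theorem 1 for a bounded fit and knockoffs satisfying (5).

## 4 Test power analysis for CVD and CVDBP tests

### 4.1 Detectable signals

Define
$$\delta_n=\frac{1+\Delta_n}{\sqrt n}+\sqrt{B_uB_v},\qquad\nu_n=\min\Big\{\sqrt{k/n}\,\|\theta\|_2,\ (k/n)\|\theta\|_\infty\Big\}.$$
The term $\nu_n$ bounds the part of the signal that the projections absorb. It is $o(|\mu_j(a)|)$ if $k=o(n)$ and $\|\theta\|_2=O(|\mu_j(a)|)$. Let $T^\star=n^{-1/2}\sum_iD_i\zeta^2(X_i)\varepsilon_i^2$ be the VD statistic computed from the true errors.

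**Theorem 3.** *Assume Conditions 1–3 with nonrandom $(j,a)$.*

*(a) For every $x>0$, $\ \mathbb P(|n^{-1/2}T-\mu_j(a)|\ge x)\le C(\delta_n+\nu_n)/x+C/n$.*

*(b) If $\mu_j(a)\ne0$, then for every $t>0$,*
$$\mathbb P(|T|\le t\hat\sigma)\le C\,\frac{tn^{-1/2}+\delta_n+\nu_n}{|\mu_j(a)|}.$$

*(c) If $M$ is fixed and $\Delta_n+nB_uB_v+B_u+B_v+\sqrt n\,\nu_n\to0$, then $T-T^\star\to0$ in probability.*

**Theorem 4.** *Assume Conditions 1–3 for every pair in a nonrandom set $\mathcal A$, with fixed $M,K$ and with $H\ge\log|\mathcal A|$. Let $\mu^*=\max_{\mathcal A}|\mu_j(a)|$. If*
$$\sqrt{\frac{\log(e|\mathcal A|)}n}+\frac{\Delta_n}{\sqrt n}+\mathbb E\max_{\mathcal A}b_ub_v+\frac kn\max_{\mathcal A}\|\theta\|_\infty=o(\mu^*),$$
*then the CVDBP test with any fixed threshold has power tending to one.*

### 4.2 Optimality

In the lower bounds, the features are independent, the knockoffs are independent copies, $(j,a)=(1,1/2)$ and $\hat m=0$. A test may use all $3n$ observations and the law of $X$. The alternatives have
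$$\zeta^2(x)=1+\rho\,\mathbf 1_{x_1\le1/2},\qquad0<\rho\le1.\tag{10}$$
For the designs below, this gives $\theta=\rho J/2$ and $\mu_1(1/2)=\rho/4$.

Let $X$ be uniform on $[0,1]^{N+1}$. For $b\le k$, let $\varphi_b$ equal $1$ on the left half of $[(b-1)/k,b/k)$, $-1$ on the right half, and $0$ elsewhere. Take
$$L_\ell=\operatorname{span}\{J\varphi_b(X_{\ell+1}):b\le k\}.$$
These spaces describe an interaction of $X_1$ with one unknown feature. Let $\mathcal P$ be the set of models (1) with this design that satisfy Conditions 2–3 with $M=K=2$, and have $B_u\le\bar B_u$ and $B_v\le\bar B_v$.

**Theorem 5.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $k,N\ge1$, $H=\log(eN)$, $k+H\le n$ and $\bar B_u,\bar B_v\in[0,1]$. Put*
$$\delta_n^*=n^{-1/2}+\frac{\sqrt{H(k+H)}}n+\sqrt{\bar B_u\bar B_v}.$$
*For every test, $\mathcal P$ contains a model with $S^*=\emptyset$ and a model of the form (10) with $\rho\ge c_\epsilon\delta_n^*$ at which the two error probabilities sum to at least $1-\epsilon$.*

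On $\mathcal P$ we have $\delta_n\le C\delta_n^*$, because $\sqrt{H\log n}\le H+\log n$. Under (10), $\nu_n\le k\rho/n$. Suppose $k/n$ is below a small constant and $n$ is large. Then, by Theorem 3(a), thresholding $|T|$ at a multiple of $\sqrt n\,\delta_n^*$ makes both errors small once $\rho$ is a large multiple of $\delta_n^*$. So $\delta_n^*$ is the minimax separation rate.

Now fix $\beta>0$ and $s\ge2$, and let $p\ge s$. Let $\mathcal H$ be the class of functions on $[0,1]^p$ that depend on at most $s$ coordinates and, as functions of those coordinates, have $\beta$-Hölder norm at most one. Put
$$\gamma=\min\Big\{\frac12,\ 1-\frac s{4\beta}\Big\}.$$

**Theorem 6.** *(a) Suppose $\log p=o(n^\gamma)$. There are spaces, not depending on the law of $X$, for which the CVD test with $\hat m=0$ has the following properties. Consider all models with $X\in[0,1]^p$ and $m\in\mathcal H$ that satisfy Conditions 1–3 with fixed $M,K$. Under (2), the rejection probability tends to the nominal level uniformly over these models. The power tends to one whenever $\sqrt n|\mu_j(a)|\to\infty$ and $\|\theta\|_2=O(|\mu_j(a)|)$.*

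*(b) Suppose $n^{-\gamma}\log p\to\infty$ and $\varepsilon\sim N(0,1)$. There are designs with independent features and a sequence $\rho_n$ with $\sqrt n\rho_n\to\infty$ such that the following holds for every test. Its power against (10), with $m=0$ and $\rho=\rho_n$, exceeds its size over $\{m\in\mathcal H,\ \zeta=1\}$ by at most $o(1)$.*

For example, take a Lipschitz mean with three active features. The condition $\sqrt nB_1\to0$ cannot be guaranteed even when $p=3$. The CVD test is valid with root-$n$ power whenever $\log p=o(n^{1/4})$, and no test achieves this for all designs when $\log p\gg n^{1/4}$.

## 5 Discussions

Root-$n$ inference on heteroskedasticity does not need an accurate fit of the mean. It needs a small product of two approximation errors, together with a model family satisfying $H(k+H)=o(n)$.

The results are theoretical and assume ideal knockoffs. The test uses upper bounds $M,K$ and an absolute constant that we have not optimized. Step 1 has infinitely many linear constraints, and Step 2 evaluates $N^4$ quadratic forms, so a fast implementation remains to be found. The lower bounds are worst-case statements: the error law varies with the parameters in Theorem 5, and the design in Theorem 6(b) is a grid that depends on $n$. We have not shown that the term $\nu_n$ is necessary.

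## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Biau, G. (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica* 47.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

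Chi, C.-M. (2022). Testing for regression heteroskedasticity with high-dimensional random forests. arXiv:2212.02101.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

Feng, Y. and Song, X. (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

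Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. *Ann. Statist.* 53.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. *Math. Stat. Learn.* 4.

Rhee, S.-Y. et al. (2006). Genotypic predictors of human immunodeficiency virus type 1 drug resistance. *PNAS* 103.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's Method and Applications*. Singapore University Press.

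Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.

Yang, J. et al. (2012). FTO genotype is associated with phenotypic variability of body mass index. *Nature* 490.

# Supplementary Material

Section A proves the theorems, Section B proves Lemmas 1 and 2, and Section C contains the remaining lemmas. Besides Gaussian concentration and the Sudakov–Fernique inequality, we use the following published results.

**(F1)** (Vershynin, 2018, Theorems 2.6.3, 2.8.2 and 6.2.1.) Let $\xi$ have independent centered coordinates. If their sub-Gaussian norms are at most $\kappa$, then
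$$|w^\top\xi|\le C\kappa\|w\|\sqrt y,\qquad|\xi^\top A\xi-\mathbb E\xi^\top A\xi|\le C\kappa^2(\|A\|_F\sqrt y+\|A\|_{\rm op}y).$$
If their sub-exponential norms are at most $\kappa$, then $|w^\top\xi|\le C\kappa(\|w\|\sqrt y+\max_i|w_i|\,y)$. Each bound holds with probability at least $1-2e^{-y}$.

**(F2)** (Shao, 2005.) For independent centered $\xi_i$, the Kolmogorov distance between $\sum\xi_i/(\sum\xi_i^2)^{1/2}$ and $N(0,1)$ is at most $C\sum\mathbb E|\xi_i|^3/(\sum\mathbb E\xi_i^2)^{3/2}$.

**(F3)** (Ledoux and Talagrand, 1991, Lemma 6.3, Theorem 4.12 and Lemma 4.6.) The following hold for the $L^q$ norm, $q\ge1$, of the supremum of the absolute value of a process. A centered empirical process is bounded by twice its Rademacher symmetrization. Applying 1-Lipschitz maps that fix zero to the coordinates at most doubles a Rademacher process. Independent symmetric multipliers whose tails are at most $C$ times the standard Gaussian tail may be replaced by Gaussian multipliers at the cost of a factor $C$.

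For the upper bounds, let $\mathcal G$ be generated by $\mathcal X_0$, $\mathcal X_2$ and $W_1,\dots,W_n$. Put $U=u-\hat u$ and $V=v-\hat v$. These vectors are $\mathcal G$-measurable, and their entries are bounded by $2MJ_i$. We have $r_i=U_i+D_iV_i+\eta_i$. Given $\mathcal G$, the pairs $(r_i,z_i)$ are independent, with sub-Gaussian norms at most $CK$ and eighth moments at most $C$. As in Lemma 1,
$$\mathbb E(r_i|\mathcal G)=U_i,\qquad\mathbb E(z_i|\mathcal G)=V_i,\qquad\mathbb E(r_iz_i|\mathcal G)=\theta_i+2U_iV_i.\tag{A.1}$$
Define
$$\xi_i=r_iz_i-\theta_i-2U_iV_i,\qquad\Theta=\max_{L\in\mathcal L}\Big|\sum_i(P_L)_{ii}\theta_i\Big|.$$
The diagonal entries of $P_L$ lie in $[0,1]$ and sum to at most $6k$. Therefore
$$\Theta\le\min\Big\{\big(6k\textstyle\sum_i\theta_i^2\big)^{1/2},\ 6k\max_i|\theta_i|\Big\}.\tag{A.2}$$
All the upper bounds rest on the following expansion.

**Lemma 2.** *Under Conditions 1–3, there is an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le Ce^{-H}/n$ on which the following hold.*

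*(a) $\|U\|^2\le C(K^2\tau+nb_u^2)$ and $\|V\|^2\le C(K^2\tau+nb_v^2)$.*

*(b) For each $y\ge0$, with probability at least $1-Ce^{-y}$ given $\mathcal G$,*
$$\Big|T-n^{-1/2}\sum_i(\theta_i+\xi_i)\Big|\le C(1+y/H)\Delta_n+8\sqrt n\,b_ub_v+n^{-1/2}\Theta.$$

## A Proof of theorems

### A.1 Proof of Theorem 1

We may assume $\Delta_n\le1$. Note that $\Delta_n\ge K^2n^{-1/2}$ and $\theta=0$. Set
$$y=\log(e+\Delta_n^{-1}),\qquad\tilde\sigma^2=n^{-1}\sum_i\xi_i^2,\qquad Z=\frac{\sum_i\xi_i}{(\sum_i\xi_i^2)^{1/2}}.$$
We condition on $\mathcal G$ and work on $\mathcal E\cap\{\sum_iJ_i\ge n/(2M)\}$. By Lemma 2 and Chebyshev's inequality, the complement of this event has probability at most $C/n$.

If $J_i=1$, then under the null $D_i$ is a fair sign independent of $\eta_i$, and
$$r_iz_i=D_i\{(U_i+\eta_i)^2+V_i^2\}+2V_i(U_i+\eta_i).$$
Conditioning also on $\eta_i$ gives
$$\mathbb E(\xi_i^2|\mathcal G)\ge\mathbb E[(U_i+\eta_i)^4|\mathcal G]\ge M^{-4}.$$
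In addition, $\mathbb E(\xi_i^4|\mathcal G)\le C$. By (F2), the conditional law of $Z$ is within $Cn^{-1/2}$ of $N(0,1)$ in Kolmogorov distance. By Chebyshev's inequality, $\tilde\sigma\ge c$ except with conditional probability $C/n$.

Next, $\sqrt n\,\hat\sigma$ is the norm of the vector $(\xi_i+2U_iV_i)_{i\le n}$ after centering. The triangle inequality and Lemma 2(a) give
$$|\hat\sigma-\tilde\sigma|\le\Big|\frac1n\sum_i\xi_i\Big|+\frac{4M}{\sqrt n}\min\{\|U\|,\|V\|\}\le\Big|\frac1n\sum_i\xi_i\Big|+C\Delta_n+C\sqrt{b_ub_v}.$$
By (F1), the first term is at most $CK^2yn^{-1/2}$ except with probability $2e^{-y}$. Also $2\sqrt{b_ub_v}\le n^{-1/2}+\sqrt n\,b_ub_v$. Combining these bounds with Lemma 2(b), we obtain, except with conditional probability $C\Delta_n$,
$$|T/\tilde\sigma-Z|\le\epsilon,\qquad|\hat\sigma/\tilde\sigma-1|\le\epsilon,\qquad\text{where }\epsilon=C(y\Delta_n+\sqrt n\,b_ub_v).$$
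When these inequalities hold,
$$|Z|>t(1+\epsilon)+\epsilon\ \Longrightarrow\ |T|>t\hat\sigma\ \Longrightarrow\ |Z|>t(1-\epsilon)-\epsilon.$$

The number $\epsilon$ is $\mathcal G$-measurable. If $\epsilon\le1/2$, the standard normal probabilities of the two outer events differ from $2\Phi(-t)$ by at most $C\epsilon$, uniformly in $t$. Hence the conditional rejection probability is within $C\epsilon$ of $2\Phi(-t)$. The same bound is trivial if $\epsilon>1/2$. Taking expectations and using $\mathbb E(b_ub_v)\le\sqrt{B_uB_v}$ completes the proof. ∎

### A.2 Proof of Theorem 2

Since $n\mathbb P(|\varepsilon|>n^{1/q})\to0$, we may condition on all $2n$ errors being at most $n^{1/q}$ in absolute value. They remain i.i.d. and independent of the features and knockoffs. Write them as $a_n+s_n\varepsilon^\circ$, where $\varepsilon^\circ$ has mean zero and variance one. Then $s_n\to1$ and $a_n=O(n^{-(q-1)/q})$.

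The conditioned data follow (1) with mean $m+a_n\zeta$, standard deviation $s_n\zeta$ and error $\varepsilon^\circ$. For large $n$ we have $|\varepsilon^\circ|\le2n^{1/q}$, and Conditions 2–3 hold with $2M$ and $K=3n^{1/q}$. Because $\zeta$ does not depend on $x_j$, the function $v$ is unchanged. The quantity $\sqrt{B_u}$ increases by at most $M|a_n|=o(n^{-1/2})$, and $B_v\le M^2$. Theorem 1 now gives the claim. ∎

### A.3 Proof of Theorem 3

Integrating the tail bound in Lemma 2(b) and using (A.2) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|n^{-1/2}T-n^{-1}\sum_i(\theta_i+\xi_i)\Big|\Big]\le C(\delta_n+\nu_n).$$
The average of $\theta_i+\xi_i$ has mean $\mu_j(a)$ and variance at most $C/n$. Markov's inequality proves (a).

If $|T|\le t\hat\sigma$, then either $|n^{-1/2}T-\mu_j(a)|\ge|\mu_j(a)|/2$ or $t\hat\sigma\ge\sqrt n|\mu_j(a)|/2$. Part (b) follows from (a), the bound $\mathbb E\hat\sigma\le C$, and $|\mu_j(a)|\le M^2$.

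For (c), the first display gives
$$T-T^\star=n^{-1/2}\sum_i\{D_i(r_i^2-\eta_i^2)-2U_iV_i\}+o_P(1).$$
Given $\mathcal G$, the summands are independent and centered, with variances at most $C(U_i^2+V_i^2)$. On $\mathcal E$, Lemma 2(a) bounds their average variance by $C(\Delta_n^2+b_u^2+b_v^2)=o_P(1)$. ∎

### A.4 Proof of Theorem 4

Fix $y_0\ge1$ and take $y=\log|\mathcal A|+y_0$, so that $y/H\le1+y_0$. For each candidate, (F1) gives
$$\Big|n^{-1}\sum_i(\theta_i+\xi_i)-\mu_j(a)\Big|\le C\big(\sqrt{y/n}+y/n\big)$$
except with probability $4e^{-y}$. Here $C$ may depend on $K$, and $y/n\le(1+y_0)\Delta_n/\sqrt n$.

Combine this with Lemma 2(b) and (A.2), and take a union bound over $\mathcal A$. The total failure probability is at most $C(e^{-y_0}+1/n)$. Since $y_0$ is arbitrary,
$$\max_{\mathcal A}|n^{-1/2}T_j(a)-\mu_j(a)|=o_P(\mu^*).$$
This holds on both the selection samples and the testing samples. The final statistic therefore satisfies $|T|\ge\sqrt n\mu^*/2$ with probability tending to one. Finally, $\sqrt n\mu^*\to\infty$, while $\mathbb E\hat\sigma\le C$ because the selection is independent of the testing samples. ∎

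### A.5 Proof of Theorem 5

It suffices to treat the three terms of $\delta_n^*$ separately. In each case we construct a mixture of null models and a mixture of alternatives whose data distributions are within $\epsilon$ in total variation.

Let $A=\{x_1\le1/2\}$ and $\lambda=(1+\rho)^{-1/2}$, and let $\omega_0,\omega_1,\dots$ be independent fair signs. Each error below is standard normal or a weighted sum of signs with variance one. Thus $\mathbb E\varepsilon^8\le105$ and $\mathbb Ee^{\varepsilon^2/4}\le\sqrt2$. Each mean is bounded by one, so Conditions 2–3 hold with $M=K=2$.

**The term $n^{-1/2}$.** Take $m=0$ and Gaussian errors. The Kullback–Leibler divergence between the samples under (10) and under $\zeta=1$ is at most $Cn\rho^2$. Choose $\rho$ to be a small multiple of $n^{-1/2}$.

**The term $\sqrt{H(k+H)}/n$.** Consecutive values of $4^{1/q}-1$, for integers $q\ge1$, have ratio at most three. Given a small $c_1>0$, we can therefore choose $\rho=4^{1/q}-1$ with
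$$\tfrac13c_1\sqrt{H(k+H)}\le\tfrac32n\rho\le c_1\sqrt{H(k+H)}.$$
Then $\lambda=2^{-1/q}$. Let $\varepsilon=\sqrt\rho\sum_{i\ge1}\lambda^i\omega_i$. This variable has variance one, and
$$\sqrt\rho\,\omega_0+\varepsilon\overset d=\varepsilon/\lambda.\tag{A.3}$$
Grouping the indices modulo $q$ writes $\varepsilon$ as a sum of $q$ independent uniform variables. It therefore has bounded density, bounded support and finite differential entropy. By (A.3), the mutual information between $\omega_0$ and $\sqrt\rho\,\omega_0+\varepsilon$ is the entropy of $\varepsilon/\lambda$ minus that of $\varepsilon$. This equals $\log(1/\lambda)\le\rho/2$.

For $w\in\{\pm1\}^k$, put
$$\psi_{\ell,w}(x)=\mathbf 1_A(x)\sum_{b\le k}w_b\varphi_b(x_{\ell+1}).$$
The null model with $m=\sqrt\rho\,\psi_{\ell,w}$ and $\zeta=1$ has $u=v\in L_\ell$, so it belongs to $\mathcal P$. These functions satisfy the assumptions of Lemma 5. By (A.3), the reference law in that lemma is the alternative (10) with $m=0$. The chi-square divergence is thus at most $2ec_1$, which suffices for small $c_1$.

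**The term $\sqrt{\bar B_u\bar B_v}$.** First suppose $0<\bar B_v\le\bar B_u$. Set
$$\rho=\tfrac15\sqrt{\bar B_u\bar B_v},\qquad d=\lceil4/\bar B_u\rceil,\qquad\kappa^{-2}=\sum_{i=1}^d\lambda^{2i},\qquad\varepsilon=\kappa\sum_{i=1}^d\lambda^i\omega_i.$$
Then $d\rho\le(\bar B_v/\bar B_u)^{1/2}\le1$. It follows that $\kappa^2\le e/d\le\bar B_u$. Also $1-\lambda^d\le d\rho/2$.

Divide the range of $x_2$ into $G$ equal intervals, and let $\psi(x)$ take independent random signs on them. Consider two families of models.

- Under the null, $\zeta=1$, and $m=\kappa\psi$ on $A$ and $m=\kappa\lambda^d\psi$ off $A$.
- Under the alternative, $\zeta$ is given by (10), and $m=\kappa\lambda^d\psi$ everywhere.

In both, $|u|\le\kappa\le\bar B_u^{1/2}$ and $|v|\le\kappa d\rho/4\le\bar B_v^{1/2}$. Hence both families lie in $\mathcal P$.

Condition on the features, and suppose that no two observations share an interval. The responses are then independent under each mixture. On $A$ they have the law of $\kappa\sum_{i=0}^d\lambda^i\omega_i$ under both, and off $A$ the two models coincide. The total variation distance is therefore at most the probability of a shared interval, which is at most $9n^2/G$. Choose $G$ large.

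If $\bar B_u<\bar B_v$, exchange their roles in the construction and reverse the sign of $m$ off $A$ in both families. This exchanges $u$ and $v$ and leaves the comparison unchanged. ∎

### A.6 Proof of Theorem 6

Constants in this proof may depend on $\beta$ and $s$.

(a) For each set of $s$ coordinates, let $\mathcal V_\ell$ consist of the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $G^s$ equal cubes in those coordinates. Use the spaces (8), so that $k\asymp G^s$, and take $H=1+s\log p$. Taylor's theorem approximates every $m\in\mathcal H$ uniformly within $CG^{-\beta}$ by a member of some $\mathcal V_\ell$. By (9),
$$B_u+B_v\le Ck^{-2\beta/s}$$
for every design. Choose $G$ so that $k\asymp(n^{1+s/(4\beta)}/H)^{1/2}$. Since $H=o(n^\gamma)$,
$$kH=o(n),\qquad H^2=o(n),\qquad nk^{-4\beta/s}\to0.$$
Thus (4) holds and $\delta_n=O(n^{-1/2})$. For the stated alternatives, $\nu_n=o(|\mu_j(a)|)$. Theorems 1 and 3(b) give the claims.

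(b) For an even integer $G$, let the features be independent and uniform on $\{(i-1/2)/G:i\le G\}$. Choose $N=\lfloor(p-1)/(s-1)\rfloor$ disjoint blocks $I_\ell\subset\{2,\dots,p\}$ of size $s-1$. Then $H=\log(eN)\ge c\log p$.

There are $G^s/2$ grid values of $(x_1,x_{I_\ell})$ with $x_1\le1/2$. Divide them into $k=G^s/4$ pairs whose members have the same $x_1$. Let $\psi_{\ell,w}$ equal $w_b$ and $-w_b$ on the two members of pair $b$, and zero when $x_1>1/2$. Given $X_1$, functions from different blocks are independent and centered. Within one block, $\mathbb E(\psi_{\ell,w}\psi_{\ell,w'})=w^\top w'/(2k)$. These functions therefore satisfy (C.1).

Place a smooth bump, supported in a cube of side $1/G$, at each grid point. This extends $\sqrt\rho\,\psi_{\ell,w}$ to a function of $s$ coordinates with Hölder norm at most $C\sqrt\rho\,G^\beta$. Take the largest even $G$ for which this bound is at most one. Then $k\asymp\rho^{-s/(2\beta)}$ as $\rho\to0$.

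The assumption on $p$ implies $H(n^{s/(4\beta)}+H)/n\to\infty$. Hence we can let $\sqrt n\rho_n\to\infty$ so slowly that
$$n\rho_n=o\big(\sqrt{H(k+H)}\big)\qquad\text{and}\qquad n\rho_n^4\to0.$$
For Gaussian $\varepsilon$, the mutual information in Lemma 5 is at most $\frac12\log(1+\rho)$, because the normal law maximizes entropy at a given variance. That lemma shows that the null mixture is within $o(1)$ of its reference law in total variation.

It remains to compare $\sqrt\rho\,\omega+\varepsilon$ with $N(0,1+\rho)$. Let $h_i$ be the orthonormal Hermite polynomials. By Mehler's formula, the chi-square divergence between these laws is
$$\sum_{i\ge1}\Big(\frac\rho{1+\rho}\Big)^i\{\mathbb Eh_i(\omega)\}^2.$$
The terms $i=1,2,3$ vanish, and $\sup_i|h_i(1)|<\infty$ by Cramér's inequality. The sum is therefore $O(\rho^4)$. Since $n\rho_n^4\to0$, the reference law of the sample is within $o(1)$ of its law under (10) with $m=0$. ∎

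## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Swapping $X_j$ and $\widetilde X_j$ preserves $W$ and reverses $D$. By (5), $D$ is therefore a fair sign given $W$ on $\{J=1\}$. On this event, $X=X^-$ if $D=1$ and $X=X^+$ if $D=-1$. It follows that
$$J(m-\hat m)(X)=u+Dv\qquad\text{and}\qquad\mathbb E[D\zeta^2(X)|W]=\theta.$$
The three conditional moments follow by expansion, since $\varepsilon$ is independent of $(W,D)$ with mean zero and variance one. Finally, $\mathbb E(u^2+v^2)=\mathbb E[J(m-\hat m)^2(X)]$. ∎

### B.2 Proof of Lemma 2

*Feasibility.* Let $\mathcal E=\{u\in\mathcal C_u,\ v\in\mathcal C_v\}$. Since $|R|\le M(1+|\varepsilon|)$, both $R$ and $DR$ satisfy the assumption of Lemma 3 with $\kappa=3MK$, conditionally on $\mathcal X_0$. Their conditional means are $u$ and $v$, which are bounded by $MJ$. The family $\mathcal L$ has at most $e^{6H}$ members, each of dimension at most $6k\le\tau$. A union bound gives
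$$\mathbb P(\mathcal E^c)\le Ce^{6H-\tau}\le Ce^{-H}/n.$$
From now on we work on $\mathcal E$.

*Small projections.* Let $L\in\mathcal L$ and $f\in L$ with $\|f\|^2\le\tau$. Both $u$ and $\hat u$ satisfy (6), so $|U^\top\bar f|\le CK\tau$. Since $|f-\bar f|\le f^2$ and $|U_i|\le2M$, we also have $|U^\top f|\le CK\tau$. Take the supremum over $f$, and argue in the same way for $V$. This gives
$$\|P_LU\|+\|P_LV\|\le CK\sqrt\tau\qquad\text{for all }L\in\mathcal L.\tag{B.1}$$

*Good spaces.* Let $\ell_u^*$ and $\ell_v^*$ attain the minima in $b_u$ and $b_v$. Call $L\in\mathcal L$ good if it contains $L_{\hat\ell_u}$, $L_{\hat\ell_v}$, $L_{\ell_u^*}$ and $L_{\ell_v^*}$. As $u$ is feasible in Step 1, $\operatorname{dist}(\hat u,L_{\hat\ell_u})\le\sqrt n\,b_u$, and similarly for $v$. Every good $L$ therefore satisfies
$$\|(I-P_L)U\|\le2\sqrt n\,b_u,\qquad\|(I-P_L)V\|\le2\sqrt n\,b_v.\tag{B.2}$$
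Together with (B.1), this proves (a).

By (A.1), $\mathbb E[Q(L)|\mathcal G]=\sum_i(P_L)_{ii}\theta_i+2U^\top P_LV$. For good $L$, (B.2) then gives
$$\big|\mathbb E[Q(L)|\mathcal G]-2U^\top V\big|\le\Theta+8nb_ub_v.\tag{B.3}$$

*Fluctuations.* Fix $L\in\mathcal L$ and write $P=P_L$, $P^\circ=P-\operatorname{diag}(P)$, $r^\circ=r-U$ and $z^\circ=z-V$. Then
$$Q(L)-\mathbb E[Q(L)|\mathcal G]=\sum_iP_{ii}\xi_i+2U^\top P^\circ z^\circ+2V^\top P^\circ r^\circ+2r^{\circ\top}P^\circ z^\circ.$$
We have $\sum_iP_{ii}^2\le6k$, $\|P^\circ\|_F^2\le6k$ and $\|P^\circ\|_{\rm op}\le1$. By (B.1),
$$\|P^\circ U\|\le\|PU\|+2M\sqrt{6k}\le CK\sqrt\tau,$$
and the same holds for $V$. The variables $r_i$ and $z_i$ are dependent, but symmetry of $P^\circ$ gives
$$4r^{\circ\top}P^\circ z^\circ=(r^\circ+z^\circ)^\top P^\circ(r^\circ+z^\circ)-(r^\circ-z^\circ)^\top P^\circ(r^\circ-z^\circ).$$
Each vector $r^\circ\pm z^\circ$ has conditionally independent centered coordinates, so (F1) applies to every term. Use it at level $6H+y$ and take a union bound over $\mathcal L$. With conditional probability at least $1-Ce^{-y}$,
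$$\max_{L\in\mathcal L}\big|Q(L)-\mathbb E[Q(L)|\mathcal G]\big|\le CK^2\big\{\sqrt{\tau(H+y)}+H+y\big\}\le C(1+y/H)\sqrt n\,\Delta_n.\tag{B.4}$$

*The min–max.* Choosing $(\ell_1,\ell_2)=(\ell_u^*,\ell_v^*)$ shows that $\hat Q$ is at most the maximum of $Q$ over good spaces. Choosing $(\ell_3,\ell_4)=(\ell_u^*,\ell_v^*)$ shows that $\hat Q$ is at least the minimum over good spaces. Hence $|\hat Q-2U^\top V|$ is at most the sum of the right sides of (B.3) and (B.4). Since
$$\sqrt n\,T=\sum_i(\theta_i+\xi_i)+2U^\top V-\hat Q,$$
part (b) follows. ∎

## C Additional technical lemmas

All constants in this section are absolute.

### C.1 Lemma 3 and its proof

This lemma is the reason that no condition on the design is needed.

**Lemma 3.** *Let $(W,\Xi)$ satisfy $\mathbb E[\exp(\Xi^2/\kappa^2)|W]\le2$, and put $\phi(W)=\mathbb E(\Xi|W)$. Let $(W_i)_{i\le n}$ and $(W_i',\Xi_i')_{i\le n}$ be independent i.i.d. samples, with $n\ge2$. Let $\tau\ge2$, and let $L$ be a linear space of functions of dimension at most $\tau$. With probability at least $1-Ce^{-\tau}$, every $f\in L$ with $\sum_if(W_i)^2\le\tau$ satisfies*
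$$\Big|\sum_i\phi(W_i)\bar f(W_i)-\sum_i\Xi_i'\bar f(W_i')\Big|\le C_0\kappa\tau.$$

*Proof.* Split $\{1,\dots,n\}$ into sets $S_1,S_2$ of sizes at least $n/3$. For a constant $A\ge1$ to be chosen, put
$$F_b=\Big\{f\in L:\ \sum_{i\in S_b}f(W_i)^2\le\tau,\ \ n\mathbb E\bar f(W)^2\le A\tau\Big\},\qquad b=1,2.$$
Let $\Lambda_{S_1}$ and $\lambda_{S_1}$ be as in Lemma 4. By that lemma, $n\int\lambda_{S_1}\,dP_W\le120\tau$ except with probability $2e^{-\tau}$. Condition on $(W_i)_{i\in S_1}$ with this property.

*A Gaussian process bound.* Let $(W_i^\circ,\Xi_i^\circ)_{i\le n_0}$, with $n_0\le n$, be a fresh sample, and let $g_i$ be independent standard normal variables. Define
$$\Gamma=\Big\|\sup_{F_1}\Big|\sum_ig_i\bar f(W_i^\circ)\Big|\Big\|_\tau,\qquad Z=\sup_{F_1}\Big|\sum_i\{\bar f(W_i^\circ)^2-\mathbb E\bar f^2\}\Big|,\qquad\Sigma=\sum_i\lambda_{S_1}(W_i^\circ).$$
Clipping ensures that $\Gamma<\infty$. The square is 2-Lipschitz on $[-1,1]$, so (F3) gives $\|Z\|_\tau\le C\Gamma$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^\Sigma\le e^{240\tau}$, and hence $\|\Sigma\|_\tau\le C\tau$.

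Now fix the points $W_i^\circ$. At most $\Sigma$ of them have $\Lambda_{S_1}\ge1$, and these contribute at most $\Sigma$ to the expected Gaussian supremum. For the other points, the Sudakov–Fernique inequality lets us remove the clipping, because $F_1$ is symmetric and clipping is odd and 1-Lipschitz. Evaluation at such a point is a linear functional with squared norm $\Lambda_{S_1}(W_i^\circ)$ relative to the Hilbert seminorm $(\sum_{i\in S_1}f(W_i)^2)^{1/2}$. These points therefore contribute at most $\sqrt{\tau\Sigma}$. The expected supremum is thus at most $2\Sigma+\tau$.

As a function of $(g_i)$, the supremum is Lipschitz with constant at most $(A\tau+Z)^{1/2}$. Gaussian concentration yields
$$\Gamma\le\|2\Sigma+\tau\|_\tau+C\sqrt\tau\,(A\tau+\|Z\|_\tau)^{1/2}\le C\sqrt A\,\tau+C\sqrt{\tau\Gamma}.$$
Hence $\Gamma\le C\sqrt A\,\tau$, with $C$ independent of $A$.

Next, symmetrize and apply the multiplier comparison in (F3) conditionally on the $W_i^\circ$. This bounds the $L^\tau$ norm of the centered process with summands $\Xi_i^\circ\bar f(W_i^\circ)$ by $C\kappa\Gamma$. By Markov's inequality, except with probability $2e^{-\tau}$,
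$$Z\le C_1\sqrt A\,\tau,\qquad\sup_{F_1}\Big|\sum_i\{\Xi_i^\circ\bar f(W_i^\circ)-\mathbb E(\phi\bar f)\}\Big|\le C_1\kappa\sqrt A\,\tau.\tag{C.0}$$
By Jensen's inequality, the same bounds hold with $\phi(W)$ in place of $\Xi$. They also hold for $F_2$ with any sample independent of $(W_i)_{i\in S_2}$.

*Localization.* Apply (C.0) three times: to $F_1$ with the sample indexed by $S_2$, to $F_2$ with the sample indexed by $S_1$, and to $F_1$ with the primed sample. The first two applications use the multipliers $\phi(W_i)$. Choose $A$ so that $A/3-C_1\sqrt A>1$.

Let $f\in L$ satisfy $\sum_{i\le n}f(W_i)^2\le\tau$, and suppose that $n\mathbb E\bar f^2>A\tau$. By continuity, there is $c\in(0,1)$ with $n\mathbb E(\overline{cf})^2=A\tau$. Then $cf\in F_1$, and (C.0) gives
$$\tau\ge\sum_{i\in S_2}\overline{cf}(W_i)^2\ge A\tau/3-C_1\sqrt A\,\tau>\tau,$$
a contradiction. Thus $f\in F_1\cap F_2$. Add the three multiplier bounds. The population terms cancel because $|S_1|+|S_2|=n$, and the lemma follows with $C_0=3C_1\sqrt A$. ∎

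### C.2 Lemma 4 and its proof

**Lemma 4.** *Let $W_1,\dots,W_n$ be i.i.d. with law $P_W$, and let $L$ have dimension at most $d$. For $S\subset\{1,\dots,n\}$, define*
$$\Lambda_S(w)=\sup\Big\{f(w)^2:\ f\in L,\ \sum_{i\in S}f(W_i)^2\le1\Big\},\qquad\lambda_S=\min\{1,\Lambda_S\}.$$
*For $y>0$, with probability at least $1-2e^{-y}$, we have $n\int\lambda_{\{1,\dots,n\}}\,dP_W\le32d+8y$.*

*Proof.* Write $\lambda_i=\lambda_{\{1,\dots,i\}}$ and $G_i=\lambda_{i-1}(W_i)\in[0,1]$. Among the first $i$ points, the leverage of $W_l$ equals $\Lambda/(1+\Lambda)$, where $\Lambda=\Lambda_{\{1,\dots,i\}\setminus\{l\}}(W_l)$. The ratio is read as one when $\Lambda=\infty$. The leverages sum to at most $d$, and $\min\{1,\Lambda\}\le2\Lambda/(1+\Lambda)$.

Let $\mathcal S_i$ be generated by the unordered collection $W_1,\dots,W_i$ together with $W_{i+1},\dots,W_n$. Exchangeability gives $\mathbb E(G_i|\mathcal S_i)\le2d/i$. The variables $G_{i+1},\dots,G_n$ are $\mathcal S_i$-measurable. Condition successively in increasing order of $i$, and use $e^x\le1+2x$ on $[0,1]$. This gives
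$$\mathbb E\exp\Big(\sum_{i>n/2}G_i\Big)\le\exp\Big(\sum_{i>n/2}\frac{4d}i\Big)\le e^{8d}.$$
In the forward direction, $e^{-x}\le1-x/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_{i>n/2}\Big\{\frac12\int\lambda_{i-1}\,dP_W-G_i\Big\}\Big)\le1.$$
By two applications of Markov's inequality,
$$\frac12\sum_{i>n/2}\int\lambda_{i-1}\,dP_W\le8d+2y$$
except with probability $2e^{-y}$. The sum has at least $n/2$ terms, and $\lambda_{i-1}\ge\lambda_n$. ∎

### C.3 Lemma 5 and its proof

**Lemma 5.** *Let $H=\log(eN)$ and let $A$ be a set of feature values. For $\ell\le N$ and $w\in\{\pm1\}^k$, let $\psi_{\ell,w}$ take values $\pm1$ on $A$ and vanish off $A$, with*
$$\mathbb E[\psi_{\ell,w}(X)\psi_{\ell',w'}(X)]=\mathbf 1_{\ell=\ell'}\,\frac{w^\top w'}{2k}.\tag{C.1}$$
*Let $\omega$ be an independent fair sign, and suppose that its mutual information with $\sqrt\rho\,\omega+\varepsilon$ is at most $\rho/2$.*

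*Let $\mathbb P_0$ be the uniform mixture over $(\ell,w)$ of the laws of $3n$ observations from $Y=\sqrt\rho\,\psi_{\ell,w}(X)+\varepsilon$. Let the reference law $\mathbb P_1$ be that of $3n$ i.i.d. observations from $Y=\sqrt\rho\,\mathbf 1_A(X)\omega+\varepsilon$. If $3n\rho/2\le c_1\sqrt{H(k+H)}$ with $c_1\le1/2$, then $\chi^2(\mathbb P_0\|\mathbb P_1)\le2ec_1$.*

*Proof.* Let $Z=\sqrt\rho\,\omega+\varepsilon$ and $\pi(Z)=\mathbb E(\omega|Z)$. Pinsker's inequality, applied to the posterior law of $\omega$, gives $\kappa:=\mathbb E\pi(Z)^2\le\rho$.

By Bayes' rule, the likelihood ratio of one observation under $(\ell,w)$, relative to the reference law, is $1+\psi_{\ell,w}(X)\pi(Y)$. By (C.1), the inner product of two such ratios is
$$1+\kappa\,\mathbf 1_{\ell=\ell'}\frac{w^\top w'}{2k}.$$
Put $y=3n\rho/2$. Raise the inner product to the power $3n$, use $1+x\le e^x$, and average over both indices. We obtain
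$$\chi^2(\mathbb P_0\|\mathbb P_1)\le\frac{\cosh^k(y/k)-1}N\le\frac{\exp(\min\{y,\,y^2/(2k)\})-1}N.$$
If $k\le H$, then $y\le2c_1H$. If $k>H$, then $y^2/(2k)\le c_1^2H\le2c_1H$. In both cases, convexity gives
$$\chi^2(\mathbb P_0\|\mathbb P_1)\le\frac{e^{2c_1H}-1}N\le\frac{2c_1e^H}N=2ec_1.\qquad∎$$
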